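\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}

\title{Optimal confidence bands and intervals at each higher-order convex density via random Steklov operators and a Hankel modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a density about which we only know that $\rho^{(m)}\geq 0$ on an interval, for some $m\geq1$. For each such $\rho$ bounded away from $0$ and $\infty$, each $k<m$, and each sample size, we determine up to a constant factor all the expected length functions that honest confidence bands for $\rho^{(k)}$ can achieve. They are described by a Kraft-type inequality and by a new modulus, the least eigenvalue of a local Hankel matrix whose entries are estimated by random Steklov operators. Given a way of measuring length, such as a weighted $L^s$ norm or the value at a point, we construct a nonasymptotic band whose expected size at each $\rho$ is within a constant factor of that of the best honest band designed for this particular $\rho$. No logarithm is lost. For $m\geq3$, the optimal lengths are not governed by the usual moduli of smoothness. For instance, if $\rho$ is a spline of degree $m-1$ and $k\leq m-3$, the band has length of order $n^{-1/2}$ uniformly, even across the unknown knots.
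\end{abstract}

\bigskip
2020 Mathematics subject classification: Primary: 62G15, 62G07; secondary: 41A36, 44A60

\bigskip
{\it Key words and phrases}: confidence band, confidence interval, higher-order convexity, $m$-monotone density, random Steklov operator, Hankel matrix, Chebyshev-Markov-Stieltjes inequality

\section{Introduction}

It has been known since the works of Donoho \cite{don} and Low \cite{low} that the bias of a density estimator cannot be bounded from the data alone. A band is called honest if it keeps its confidence level throughout the model. Honest bands therefore rely on known smoothness constants, on self-similarity (cf. Gin\'e and Nickl \cite{gn}), or on a shape restriction (see Hengartner and Stark \cite{hs}, D\"umbgen \cite{due}, Walther et al. \cite{wal}, and Datta et al. \cite{dms}).

Recently, Adell, Alcal\'a, and Sang\"uesa \cite{aas} used random Steklov operators to obtain nonasymptotic bands and intervals for all the derivatives $\rho^{(k)}$ of a density. Their lengths are written in terms of the second modulus of smoothness of $\rho^{(k)}$, and have order $n^{-1/2}$ where $\rho^{(k)}$ is affine. Two questions remain. The modulus is unknown, so one would like the data to find the right length. One would also like to know whether a modulus of smoothness gives the right length at all.

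We answer both questions under the qualitative assumption $\rho^{(m)}\geq0$. The cases $m=1$ and $m=2$ are those of monotone and convex densities, the choice $m=k+2$ is the one-sided counterpart of the setting in \cite{aas}, and $m$-monotone densities (cf. Balabdaoui and Wellner \cite{bw}) are included after a reflection. Let $|B(x)|$ be the length at $x$ of a band $B$ for $\rho^{(k)}$, and let $\cN$ be, for instance, an $L^s$ norm, $1\leq s\leq\infty$, or the evaluation at a point. We construct an honest band $\hat B$ such that
\begin{equation}
\E_F\,\cN(|\hat B|)\leq C\inf_{B\ \mathrm{honest}}\E_F\,\cN(|B|), \label{main}
\end{equation}
for all $n\geq2$ and all distribution functions $F$ in the model whose density lies between two positive constants. We also identify the right-hand side. Note that the band $B$ in (\ref{main}) may be tailored to $F$. The closest result known to us is that of Cai, Low, and Xia \cite{clx}, who proved (\ref{main}) for the value at one point of a monotone or convex regression function with Gaussian noise.

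In Section \ref{s2}, we define the Hankel modulus of a measure. We show that it determines, up to constants, how much the integral of a truncated power can change when the first moments of the measure are kept almost fixed. In Section \ref{s3}, we average Taylor polynomials by means of Steklov operators. This turns the local moments of $\rho^{(m)}$ into expectations of kernel estimators.

Section \ref{s4} contains the main results. Each way of distributing the error probability among dyadic intervals gives an honest band (Theorem \ref{up}). Conversely, at each $F$, every honest band is at least as long as one of these, at all points simultaneously and up to a constant (Theorem \ref{conv}). Half of the sample suffices to choose a nearly best distribution, which gives (\ref{main}) (Theorem \ref{ada}).

Confidence intervals are treated in Section \ref{s5}. There we see that the answer to the second question is negative for $m\geq3$: at an isolated knot, balancing a modulus of smoothness with the standard deviation gives the length $n^{-(m-1)/(2m-1)}$ for $\rho$, whereas the optimal length is $n^{-1/2}$. The Pareto density is considered in Section \ref{s6}. The longer proofs are in the Appendix, and further comparisons with the literature follow the corresponding statements.

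\section{The Hankel modulus}\label{s2}

We fix $m\in\mathbb{N}=\{1,2,\dots\}$ and $k\in\{0,\dots,m-1\}$, and set
\[
p=m-1-k,\qquad q=\lceil m/2\rceil,\qquad\text{so that}\quad 2q-2\leq m-1\leq 2q-1.
\]
Let $\Pi_j$ be the space of polynomials of degree at most $j$, and let $\|\cdot\|_A$ be the supremum norm on $A$, with $A$ omitted if it is the whole domain. Derivatives of order $m$ are taken in the sense of distributions. If $g^{(m)}$ is a measure, then $g^{(m-1)}$ may have jumps, and we always take its midpoint version, as in \cite{aas}. Accordingly, we put $0_+^0=1/2$ in
\[
K_x(t)=\frac{(x-t)_+^p}{p!}.
\]
In this section and the next, $C$ denotes positive constants depending only on $m$, which may change from line to line. We write $a\asymp b$ if $a\leq Cb$ and $b\leq Ca$.

Let $V_{x,h}$ be the uniform law on $[x-h,x+h]$, so that $L_{1,h}(f;x)=\int f\,dV_{x,h}$ is the Steklov operator of first order. For a finite positive measure $\tau$ with compact support, we define the {\it Hankel modulus} $\lambda$ and its maximal function $\Omega$ by
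\begin{equation}
\lambda(\tau;x,h)=h^{m-1}\min_{0\neq Q\in\Pi_{q-1}}\frac{\int Q^2\,d\tau}{L_{1,h}(Q^2;x)},\qquad
\Omega(\tau;x,h)=\sup_{0<r\leq h}\frac{\lambda(\tau;x,r)}{r^k}. \label{dfl}
\end{equation}
Both depend on $\tau$ only through the quadratic form $\int Q^2d\tau$ on $\Pi_{q-1}$, that is, through its Hankel matrix of size $q$. We write $\tau\preceq\tau'$ for the order of these forms. Clearly, $\lambda$ and $\Omega$ are positively homogeneous in $\tau$ and nondecreasing with respect to $\preceq$. They vanish exactly when the support of $\tau$ has fewer than $q$ points.

Let $0<r\leq50h$ and $|y-x|\leq50h$. Expanding in powers of $(t-y)/r$ and using the equivalence of norms on $\Pi_{m-1}$, we get
\begin{equation}
\|P\|_{[x-h,x+h]}\leq C(h/r)^{m-1}L_{1,r}(|P|;y),\quad P\in\Pi_{m-1}. \label{pol}
\end{equation}
The choice $P=Q^2$ gives
\begin{equation}
\lambda(\tau;y,r)\leq C\lambda(\tau;x,h),\quad 0<r\leq50h,\quad |y-x|\leq50h. \label{mon}
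\end{equation}
We need the following result on weighted approximation.

\begin{lem}\label{app}
Let $R\in\Pi_{m-1}$ be positive on $\mathbb{R}$ and let $\Gamma=\sup_{0<r\leq1}r^p/L_{1,r}(R;0)$. There is $P\in\Pi_{m-1}$ such that $|K_0-P|\leq C\,\Gamma R$ on $[-7,7]$.
\end{lem}
\begin{proof}
We first claim that, for distinct reals $y_0,\dots,y_N$ with $N<m$ and $|y_0|\leq\dots\leq|y_N|\leq42$, the divided differences of $K_0$ satisfy
\begin{equation}
\left|[y_0,\dots,y_N]K_0\right|\leq C\prod_{j=p+1}^{N}|y_j|^{-1}, \label{dd}
\end{equation}
an empty product being $1$. If $N\leq p$, this holds because $K_0,\dots,K_0^{(p)}$ are bounded on $[-42,42]$. Let $N>p$. If all the nodes are positive, or all negative, the divided difference vanishes. Otherwise, $|y_N-y_i|\geq|y_N|$ for some $i$. The divided difference equals $(y_N-y_i)^{-1}$ times the difference of those obtained by deleting $y_i$ and $y_N$. By induction, each of these is bounded by $C\prod_{j=p+1}^{N-1}|y_j|^{-1}$. This shows (\ref{dd}).

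Let $\zeta_1,\dots,\zeta_N$ be the complex zeros of $R$ of modulus at most $14$, counted with multiplicity. None is real, and $R(t)\asymp a\prod_j|t-\zeta_j|$ on $[-7,7]$, for some $a>0$. Moving $\mathrm{Re}\,\zeta_j$ away from the origin by a distance between $|\mathrm{Im}\,\zeta_j|$ and $\sqrt3\,|\mathrm{Im}\,\zeta_j|$, we find distinct reals $z_j$ such that
\[
|\zeta_j|\leq|z_j|\leq42,\qquad |z_j-\zeta_j|\leq2|\mathrm{Im}\,\zeta_j|.
\]
We number them by increasing modulus. Since $|t-z_j|\leq3|t-\zeta_j|$ for real $t$, we have
\begin{equation}
a\prod_{j=1}^N|t-z_j|\leq CR(t),\qquad L_{1,r}(R;0)\leq Ca\prod_{j=1}^N(r+|z_j|), \label{fac}
\end{equation}
for $|t|\leq7$ and $r\leq1$. In the second inequality, let $r\to0$ if $p=0$, take $r=|z_p|/42$ if $1\leq p\leq N$, and take $r=1$ if $p>N$. In all cases, $\prod_{j>p}|z_j|^{-1}\leq Ca\Gamma$.

Let $P$ be the Lagrange interpolant of $K_0$ at $z_1,\dots,z_N$, with $P=0$ if $N=0$. Adding a node cannot decrease the product of the $N-p$ largest moduli. Hence, if $t\in[-7,7]$ is not a node, (\ref{dd}) and (\ref{fac}) give
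\[
|K_0(t)-P(t)|=\left|[z_1,\dots,z_N,t]K_0\right|\prod_{j=1}^N|t-z_j|\leq Ca\Gamma\prod_{j=1}^N|t-z_j|\leq C\,\Gamma R(t).\qedhere
\]
\end{proof}

\begin{thm}\label{cms}
Let $\tau$ be a finite positive measure on $[x-7h,x+7h]$.
\begin{enumerate}[(a)]
\item Assume that $\lambda(\tau;x,h)>0$. Let $\nu\geq-\tau$ be a finite signed measure on the same interval such that
\[
h^{m-1}\left|\int P\,d\nu\right|\leq\lambda(\tau;x,h)\|P\|_{[x-h,x+h]},\quad P\in\Pi_{m-1}.
\]
Then, $\left|\int K_x\,d\nu\right|\leq C\,\Omega(\tau;x,h)$.
\item There is a function $g$ vanishing outside $[x-21h,x+21h]$ such that
\[
g^{(m)}\geq-\tau,\qquad\|g\|\leq C\lambda(\tau;x,h),\qquad\Omega(\tau;x,h)\leq C|g^{(k)}(x)|.
\]
\end{enumerate}
\end{thm}
\begin{proof}
After an affine change of variable and multiplication of the measures by $h^{m-1}$, we may assume that $x=0$ and $h=1$. Write $\lambda_r=\lambda(\tau;0,r)$ and $\Omega=\Omega(\tau;0,1)\geq\lambda_1$.

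(a) Let $R=Q_0^2+\dots+Q_{q-1}^2$, where the $Q_i$ are the orthonormal polynomials of $\tau$. Then, $R\in\Pi_{m-1}$, $R>0$, and $\int R\,d\tau=q$. In the basis $(Q_i)$, the form $L_{1,r}(Q^2;0)$ has trace $L_{1,r}(R;0)$ and largest eigenvalue $r^{m-1}/\lambda_r$. Thus,
\[
r^{m-1}/\lambda_r\leq L_{1,r}(R;0)\leq q\,r^{m-1}/\lambda_r.
\]
It follows that $\Gamma\leq\Omega$ in Lemma \ref{app}, and that $\|R\|_{[-1,1]}\leq C/\lambda_1$. The polynomial $P$ in that lemma therefore satisfies $\|P\|_{[-1,1]}\leq1+C\Omega/\lambda_1$. Since $|\nu|\leq\nu+2\tau$, we also have $\int R\,d|\nu|\leq C$. Consequently,
\[
\left|\int K_0\,d\nu\right|\leq C\Omega\int R\,d|\nu|+\lambda_1\|P\|_{[-1,1]}\leq C\Omega.
\]

(b) If $\lambda_1=0$, then $\Omega=0$ and we take $g=0$. Otherwise, choose $r\leq1$ with $r^{-k}\lambda_r\geq\Omega/2$ and set $a=r^{1-m}\lambda_r/2$, so that $aV_{0,r}\preceq\tau/2$. The functional $\Lambda(P)=\int P\,d(\tau-aV_{0,r})$ satisfies
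\[
\Lambda(Q^2)\geq\frac12\int Q^2d\tau>0,\qquad|\Lambda(tQ^2)|\leq\frac{21}{2}\int Q^2d\tau\leq21\Lambda(Q^2),
\]
for $0\neq Q\in\Pi_{q-1}$. By the first inequality, Gauss quadrature (cf. \cite[Ch. I]{chi}) provides a positive measure $\sigma$ with $q$ atoms which represents $\Lambda$ on $\Pi_{2q-1}\supseteq\Pi_{m-1}$. The second one, applied to the Lagrange polynomials of the atoms, shows that these lie in $[-21,21]$.

Fix a smooth function $\beta$ supported on $[-1,1]$ with $\|\beta^{(m)}\|\leq1$ and $\beta^{(k)}(0)>0$. The measures
\[
\nu_\pm=\sigma+a\left(1\pm\beta^{(m)}(t/r)\right)V_{0,r}(dt)-\tau\geq-\tau
\]
annihilate $\Pi_{m-1}$, and $\int K_0\,d(\nu_+-\nu_-)=ar^p\beta^{(k)}(0)\geq\beta^{(k)}(0)\Omega/4$. One of them, say $\nu$, thus satisfies $\Omega\leq C|\int K_0\,d\nu|$. The function
\[
g(z)=\int\frac{(z-t)_+^{m-1}}{(m-1)!}\,d\nu(t)
\]
vanishes for $|z|>21$, and has $g^{(m)}=\nu$ and $g^{(k)}(0)=\int K_0\,d\nu$. For $|z|\leq21$, we apply part (a) with $k=0$, $x=z$, and $h=6$. By (\ref{mon}), we obtain $|g(z)|\leq C\sup_{r\leq6}\lambda(\tau;z,r)\leq C\lambda_1$.
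\end{proof}

For $p=0$, the quantity $\Omega$ is equivalent to the Christoffel function $1/R(x)$, and part (a) is a stable form of the Chebyshev-Markov-Stieltjes inequality. The classical theory describes the extremal measures in such problems (see Pinkus and Quesada \cite{pq}). What we need here is the order of the extremal value, uniformly in $\tau$. The use of Hankel matrices to detect few atoms and of interpolation to compare measures with close moments is familiar in mixture models (cf. Lindsay \cite{lin} and Wu and Yang \cite{wy}).

\section{Random Steklov-Taylor operators}\label{s3}

Fix $\delta>0$ and let $I=(-\delta,1+\delta)$. The model $\cF_m$ consists of the distribution functions $F$ on $\mathbb{R}$ having on $I$ a density $\rho$ such that
\[
\mu:=\rho^{(m)}\geq0.
\]
Nothing is assumed outside $I$. We observe $n$ independent variables $X_1,\dots,X_n$ with distribution function $F$ and estimate $\rho^{(k)}$ on $[0,1)$.

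Let $h_0$ be the largest number of the form $2^{-j}\leq1$ with $22h_0<\delta$. A {\it cell} is a dyadic interval $J=[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$ of length at most $h_0$. When $J$ is understood, $c$ is its center and $h$ its length. If $h<h_0$, then $J^+$ is the cell of length $2h$ containing $J$.

As in \cite{aas}, let $\widetilde S_m$ be a sum of $m$ independent uniform variables on $[-1,1]$, defined on an auxiliary space with probability $\widetilde P$ and expectation $\widetilde\E$. If $f^{(m)}$ is a measure on $I$, we consider the averaged Taylor polynomials
\[
T_J^\pm(f;z)=\widetilde\E\sum_{i=0}^{m-1}f^{(i)}(\widetilde A^\pm)\frac{(z-\widetilde A^\pm)^i}{i!},\qquad\widetilde A^\pm=c\pm2h+\frac hm\widetilde S_m.
\]
The function $\phi_J(t)=\widetilde P(\widetilde A^-<t\leq\widetilde A^+)$ equals $1$ on $[c-h,c+h]$, vanishes outside $(c-3h,c+3h)$, and has Lipschitz constant $C/h$. Taking expectations in Taylor's formula, we obtain
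\begin{align}
f^{(k)}(x)&=(T_J^-)^{(k)}(f;x)+\int K_x(t)\phi_J(t)f^{(m)}(dt),\quad x\in J, \label{t1}\\
T_J^+(f;z)-T_J^-(f;z)&=\int\frac{(z-t)^{m-1}}{(m-1)!}\phi_J(t)f^{(m)}(dt),\quad z\in\mathbb{R}. \label{t2}
\end{align}
Let $\theta_J(f)\in\mathbb{R}^{2m}$ be the vector of coefficients of the two polynomials $y\mapsto T_J^\pm(f;c+hy)$. We use the maximum norm $|\cdot|$ on $\mathbb{R}^{2m}$. By (\ref{t2}), the moments
\begin{equation}
h^{m-1}\int\left(\frac{t-c}{h}\right)^i\phi_J(t)f^{(m)}(dt),\quad i=0,\dots,m-1, \label{mom}
\end{equation}
are linear functions of $\theta_J(f)$ with coefficients depending only on $m$.

Let $\widetilde\rho_\pm$ be the density of $\pm2+\widetilde S_m/m$, and let $\Psi(s)$ be the vector of coefficients of the two polynomials
\[
y\mapsto\sum_{i=0}^{m-1}\frac{(-1)^i}{i!}\frac{\partial^i}{\partial s^i}\left((y-s)^i\widetilde\rho_\pm(s)\right).
\]
The kernel $\Psi$ is piecewise polynomial and vanishes outside $[-3,3]$. Set $b=\sup_s|\Psi(s)|$. Integration by parts gives the first of the formulas
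\begin{equation}
\theta_J(f)=\frac1h\int\Psi\left(\frac{t-c}{h}\right)f(t)\,dt,\qquad
\hat\theta_J:=\frac1{nh}\sum_{i=1}^n\Psi\left(\frac{X_i-c}{h}\right). \label{ker}
\end{equation}
Thus, $\hat\theta_J$ is an unbiased estimator of $\theta_J(\rho)$.

For $F\in\cF_m$, $x\in J$, and $\epsilon>0$, we define
\[
\lambda_J=\lambda(\phi_J\mu;c,h),\qquad\tau_{J,\epsilon}=\phi_J\mu+\epsilon h^{1-m}V_{c,h},\qquad\Omega_J(x,\epsilon)=\Omega(\tau_{J,\epsilon};x,h).
\]
Let $H_J$ be the matrix of the form $h^{m-1}\int Q^2\phi_J\,d\mu$ in the Legendre basis of $\Pi_{q-1}$, orthonormal for $V_{c,h}$. Then, $\lambda_J$ is the least eigenvalue of $H_J$, and $\tau_{J,\epsilon}$ corresponds to $H_J+\epsilon\,\mathrm{Id}$. From (\ref{dfl}) and (\ref{mon}), we have
\begin{equation}
\frac{\lambda_J+\epsilon}{h^k}\leq C\,\Omega_J(x,\epsilon),\qquad\Omega_J(x,\epsilon)\leq\Omega_J(x,a\epsilon)\leq a\,\Omega_J(x,\epsilon),\quad a\geq1. \label{ele}
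\end{equation}
For $k=0$, (\ref{mon}) also gives
\begin{equation}
\Omega_J(x,\epsilon)\asymp\lambda_J+\epsilon. \label{k0}
\end{equation}
If $m\leq2$, then $\lambda_J=h^{m-1}\int\phi_J\,d\mu$ is a smoothed difference of order $m$ of $\rho$, and (\ref{k0}) is the usual sum of bias and noise. If $m\geq3$, then $\lambda_J$ vanishes even in the presence of $q-1$ knots.

\begin{prop}\label{loc}
Let $F\in\cF_m$, $x\in J$, and $\epsilon>0$.
\begin{enumerate}[(a)]
\item If $g^{(m)}\geq-\mu-\epsilon h^{-m}dt$ on $I$ and $|\theta_J(g)|\leq\epsilon$, then $|g^{(k)}(x)|\leq C\,\Omega_J(x,\epsilon)$.
\item If $J'\supseteq J$ is a cell with $\lambda_{J'}\leq\epsilon$, then $\Omega_{J'}(x,\epsilon)\leq C\,\Omega_J(x,\epsilon)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $\tau=\phi_J(\mu+\epsilon h^{-m}dt)$. By (\ref{pol}), $\tau_{J,\epsilon}\preceq\tau\preceq C\tau_{J,\epsilon}$, and so $\epsilon\leq C\lambda(\tau;x,h)$. The moments (\ref{mom}) of $g$ are bounded by $C\epsilon$. Hence, Theorem \ref{cms}(a) applies to $\nu=\phi_Jg^{(m)}$ and to a constant multiple of $\tau$. It bounds the integral in (\ref{t1}) by $C\Omega_J(x,\epsilon)$. The other term in (\ref{t1}) is at most $C\epsilon h^{-k}$, and we conclude by (\ref{ele}).

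(b) Theorem \ref{cms}(b) for $\tau_{J',\epsilon}$ gives $g$ with $g^{(m)}\geq-\mu-\epsilon h^{-m}dt$, $\|g\|\leq C\epsilon$, and $\Omega_{J'}(x,\epsilon)\leq C|g^{(k)}(x)|$. By (\ref{ker}), $|\theta_J(g)|\leq C\epsilon$. Now apply (a) and (\ref{ele}).
\end{proof}

\section{Confidence bands for $\rho^{(k)}$}\label{s4}

Fix $0<\alpha<1/2$. A band is a family of random intervals $B(x)$, $0\leq x<1$, possibly empty or unbounded, with jointly measurable endpoints. It is {\it honest} if
\[
P_F\left(\rho^{(k)}(x)\in B(x)\text{ for all }x\in[0,1)\right)\geq1-\alpha,\quad F\in\cF_m.
\]
Lengths will be assessed on the set $\cF_m(\kappa)$ of those $F\in\cF_m$ with $\kappa^{-1}\leq\rho\leq\kappa$ on $I$. No procedure uses $\kappa$. From here on, constants depend only on $m$, $\delta$, $\alpha$, and $\kappa$, unless we say otherwise. No attempt is made to optimize them.

To a pair $(J,u)$, where $J$ is a cell and $u\in\mathbb{N}$, we associate the noise level
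\[
\epsilon(J,u)=\sqrt{\frac u{nh}}+\frac u{nh}.
\]
The {\it successors} of $(J,u)$ are $(J^+,u+1)$, $(J^{++},u+2)$, and so on, up to length $h_0$. The noise level does not increase along this chain. A {\it plan} is a finite set $D$ of pairs satisfying the Kraft-type inequality
\begin{equation}
\sum_{(J,u)\in D}e^{-u}\leq\frac12. \label{kraft}
\end{equation}
Let $\overline D$ consist of these pairs and their successors, so that $\sum_{\overline D}e^{-u}\leq1$. For any finite set $D$ of pairs, we put
\begin{equation}
W_D(x)=\min\{\Omega_J(x,\epsilon(J,u)):\ (J,u)\in D,\ x\in J\},\qquad\min\emptyset=\infty. \label{dfw}
\end{equation}
This function depends on $F$ and $n$.

Let $\hat\pi_J$ be the proportion of observations in $[c-3h,c+3h]$, and set
\[
r(J,u)=\frac bh\left(\sqrt{\frac{2\hat\pi_Jv}{n}}+\frac{3v}{n}\right),\qquad v=u+\log\frac{4m+2}{\alpha}.
\]
The band associated to a plan $D$ is
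\begin{equation}
B_D(x)=\bigcap_{(J,u)\in\overline D,\ x\in J}\left\{f^{(k)}(x):\ f^{(m)}\geq0\text{ on }I,\ |\theta_J(f)-\hat\theta_J|\leq r(J,u)\right\}, \label{dfb}
\end{equation}
an empty intersection being $\mathbb{R}$. By (\ref{t1}) and (\ref{t2}), each set in (\ref{dfb}) is an interval whose endpoints solve a moment problem with $m$ moments. It suffices to consider measures with at most $m+1$ atoms. In particular, the endpoints are semialgebraic, hence measurable, functions of $(x,\hat\theta_J,r(J,u))$.

\begin{thm}\label{up}
For any plan $D$, the band $B_D$ is honest. If $F\in\cF_m(\kappa)$, there is a random variable $Z\geq1$ with $\E_FZ^2\leq C$ such that
\begin{equation}
|\hat\theta_J-\theta_J(\rho)|\leq CZ\epsilon(J,u),\quad(J,u)\in\overline D, \label{zz}
\end{equation}
and
\begin{equation}
|B_D(x)|\leq CZ\,W_{\overline D}(x)\leq CZ\,W_D(x),\quad0\leq x<1. \label{len}
\end{equation}
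\end{thm}
\begin{proof}
Let $\pi_J=\E_F\hat\pi_J$ and $v>0$. Bernstein's inequality \cite[Th. 2.10]{blm} states that the mean of $n$ independent copies of a variable $Y$ with $|Y|\leq1$ differs from $\E Y$ by more than $\sqrt{2v\E Y^2/n}+v/(3n)$ with probability at most $2e^{-v}$. Hence,
\begin{equation}
\max\left(\frac hb|\hat\theta_J-\theta_J(\rho)|,\ |\hat\pi_J-\pi_J|\right)\leq\sqrt{\frac{2\pi_Jv}{n}}+\frac v{3n}, \label{ber}
\end{equation}
except with probability $(4m+2)e^{-v}$. Solving a quadratic inequality, (\ref{ber}) gives $\sqrt{\pi_J}\leq\sqrt{\hat\pi_J}+1.63\sqrt{v/n}$. Its right-hand side is then at most $\sqrt{2\hat\pi_Jv/n}+3v/n$. With $v$ as in the definition of $r(J,u)$, a union bound over $\overline D$ shows that, with probability at least $1-\alpha$, the function $f=\rho$ satisfies all the constraints in (\ref{dfb}). Thus, $B_D$ is honest.

Let $Z$ be the least $z\geq1$ such that (\ref{ber}) holds with $v=zu$ for all $(J,u)\in\overline D$. Then,
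\[
P_F(Z>z)\leq(4m+2)\sum_{\overline D}e^{-zu}\leq(4m+2)e^{1-z},\quad z\geq1,
\]
so that $\E_FZ^2\leq C$. Since $\pi_J\leq6\kappa h$, we get (\ref{zz}), as well as $\hat\pi_J\leq C(h+Zu/n)$ and $r(J,u)\leq CZ\epsilon(J,u)$. If $f$ is as in (\ref{dfb}), then $g=f-\rho$ satisfies $g^{(m)}\geq-\mu$ and $|\theta_J(g)|\leq CZ\epsilon(J,u)$. Therefore, (\ref{len}) follows from Proposition \ref{loc}(a) and (\ref{ele}).
\end{proof}

Our first main result says that there are essentially no other honest bands. A pair $(J,u)$ is called {\it balanced} if $\lambda_J\leq\epsilon(J,u)$.

\begin{thm}\label{conv}
Let $n\geq1$, $F\in\cF_m(\kappa)$, and let $B$ be any honest band. There is a plan $D$ consisting of balanced pairs such that
\[
W_D(x)\leq C\,\E_F|B(x)|,\quad0\leq x<1.
\]
\end{thm}

By Theorems \ref{up} and \ref{conv}, a function $w$ bounds the expected length at $F$ of some honest band if and only if $w\geq W_D$ for some plan $D$, in both directions up to a constant factor. The whole cost of simultaneous coverage is thus expressed by (\ref{kraft}).

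We now choose the plan from the data. The size of a length function $w\geq0$ is measured by
\[
\cN(w)=\sup_{\sigma\in\mathcal{M}}\int w\,d\sigma,
\]
where $\mathcal{M}$ is a nonempty countable family of nonzero finite positive measures on $[0,1)$. This covers weighted $L^s$ norms, $1\leq s\leq\infty$, evaluations at points, and finite sums and maxima of these. Denote
\[
l_n^*(F,\cN)=\inf_{B\ \mathrm{honest}}\E_F\,\cN(|B|).
\]

Let $n\geq2$ and compute the vectors $\hat\theta_J$ from the first $\lfloor n/2\rfloor$ observations. By (\ref{mom}), $H_J$ is a fixed linear function of $\theta_J(\rho)$. Apply this function to $\hat\theta_J$, replace the negative eigenvalues by $0$, and call the result $\hat H_J$. Substituting $\hat H_J$ for $H_J$, we obtain $\hat\lambda_J$, $\hat\Omega_J$, and $\hat W_D$. A plan is {\it admissible} if the inequality
\begin{equation}
\hat\lambda_J\leq\epsilon(J,u) \label{adm}
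\end{equation}
holds for each of its pairs and fails for all their successors. The empty plan is admissible. In a fixed enumeration of all plans, let $\hat D$ be the first admissible one for which $\cN(\hat W_D)$ is at most twice its infimum over admissible plans. This infimum is positive, by (\ref{ele}) applied to $\hat H_J$. Finally, let $\hat B$ be the band $B_{\hat D}$ computed from the remaining observations.

\begin{thm}\label{ada}
The band $\hat B$ is honest. For all $n\geq2$ and $F\in\cF_m(\kappa)$, we have
\[
\E_F\,\cN(|\hat B|)\asymp l_n^*(F,\cN)\asymp\inf_D\cN(W_D),
\]
where the infimum is taken over all plans. The constants do not depend on $\cN$.
\end{thm}

For monotone and convex regression functions, D\"umbgen \cite{due} constructed bands which attain the optimal rates over H\"older classes, and found sharp asymptotic constants at functions with a continuous positive first or second derivative. Datta et al. \cite{dms} extended these results to several variables. Theorem \ref{ada} gives no sharp constants. On the other hand, it compares $\hat B$ with every honest band at each $F\in\cF_m(\kappa)$ and each $n$, however irregular $\mu$ may be, and it holds for all $m$ and $k$.

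\begin{rem}
After a reflection and a change of scale and origin, the $m$-monotone densities on a half-line are those of the form $\int(z-t)_+^{m-1}d\mu(t)/(m-1)!$, $z<z_0$, with $\mu\geq0$. Let $z_0\geq1+\delta$. Theorems \ref{conv} and \ref{ada} remain true if honesty is only required over this smaller class, with constants depending also on $z_0$. Indeed, the perturbations used in the Appendix are sums of functions with compact support in $I$ and of truncated powers. The latter can be continued up to $z_0$, because $\rho\geq\kappa^{-1}$ on $(-\delta,z_0)$. All the alternatives are then $m$-monotone.
\end{rem}

The next consequence has no analogue for monotone or convex densities.

\begin{cor}\label{spl}
Let $k\leq m-3$ and let $\cN$ be the $L^\infty$ norm. Suppose that $F\in\cF_m(\kappa)$ and that $\rho$ is a spline of degree $m-1$ whose knots are at least $d\in(0,1]$ apart. Then,
\[
\E_F\,\cN(|\hat B|)\leq\frac C{d^k}\left(\sqrt{\frac{\log(2/d)}{nd}}+\frac{\log(2/d)}{nd}\right).
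\]
\end{cor}
\begin{proof}
Let $h$ be the largest cell length with $6h<d$. The cells of length $h$, all with $u=\lceil\log(2/h)\rceil$, form a plan. For each of them, $\phi_J\mu$ is concentrated at one point $z\in[c-3h,c+3h]$. As $q\geq2$, we may take $Q(t)=t-z$ in (\ref{dfl}). Since $L_{1,r}(Q^2;x)\geq r^2/3$, this gives
\begin{equation}
r^{-k}\lambda(\tau_{J,\epsilon};x,r)\leq48\,\epsilon h^{3-m}r^{p-2},\quad x\in J. \label{knot}
\end{equation}
Here $p\geq2$, so that $\Omega_J(x,\epsilon)\leq48\epsilon h^{-k}$. Apply Theorem \ref{ada}.
\end{proof}

The length $n^{-1/2}$ is obtained in \cite{aas} strictly inside a known polynomial piece. It is obtained in \cite{dms}, and up to an iterated logarithm in \cite{wal}, strictly inside an unknown piece on which the function is constant, affine, or log-affine. In Corollary \ref{spl}, the knots are unknown and no neighborhood of them is removed.

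\section{Confidence intervals}\label{s5}

Fix $x\in[0,1)$. An honest interval for $\rho^{(k)}(x)$ is the same as an honest band which equals $\mathbb{R}$ at the other points. Its least possible expected length at $F$ is therefore $l_n^*(F,x):=l_n^*(F,\cN)$, with $\cN(w)=w(x)$. For this $\cN$, the interval $\hat B(x)$ attains $l_n^*(F,x)$ up to a constant, and the minimization over plans can be carried out.

\begin{thm}\label{int}
Let $F\in\cF_m(\kappa)$ and let $J$ be the longest cell containing $x$ such that $\lambda_J\leq\epsilon(J,1)$. Then,
\[
l_n^*(F,x)\asymp\Omega_J\left(x,\frac1{\sqrt{nh}}\right).
\]
In particular, $l_n^*(F,x)\asymp(nh)^{-1/2}$ if $k=0$.
\end{thm}

Observe that the same bandwidth $h$ is optimal for all the derivatives. For $k=0$ and $m\leq2$, this is the version for densities of the theorem of Cai, Low, and Xia \cite{clx}. The idea of taking the best honest procedure at each function as a benchmark comes from their paper. Their intervals are built from two linear estimators per scale, with biases of opposite signs, and the scale is selected by a linear statistic. For $m\geq3$, the relevant quantity $\lambda_J$ is no longer linear in $F$.

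\begin{cor}\label{tri}
Let $m\geq3$ and $F\in\cF_m(\kappa)$, and let $S$ be the support of $\mu$. As $n\to\infty$, with constants depending on $F$ and $x$, we have the following.
\begin{enumerate}[(i)]
\item If $x\notin S$, then $l_n^*(F,x)\asymp n^{-1/2}$.
\item If $x$ is an isolated point of $S$, then $l_n^*(F,x)$ has exact order $n^{-1/2}$, $n^{-1/4}$, or $1$, according as $k\leq m-3$, $k=m-2$, or $k=m-1$.
\item If $x$ is an accumulation point of $S$, then $\sqrt n\,l_n^*(F,x)\to\infty$.
\end{enumerate}
\end{cor}

Thus, for $k\leq m-3$, honest intervals of length $n^{-1/2}$ exist at $F$ if and only if $\rho$ is a spline of degree $m-1$ near $x$. In case (ii), every local modulus of smoothness of $\rho$ is at least of order $h^{m-1}$. A bound of the form modulus plus $(nh)^{-1/2}$ is then at least of order $n^{-(m-1)/(2m-1)}$, and misses the optimal length by a power of $n$. The rate $n^{-1/4}$ arises from spreading an atom of $\mu$, as in overfitted mixtures (cf. Chen \cite{chen}).

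\section{The Pareto density}\label{s6}

The density $a(x+1)^{-a-1}$, $x>0$, used as an illustration in \cite{aas}, is $m$-monotone for every $m$. On a compact subinterval of $(0,\infty)$, and after an affine change of variable, it is covered by the following result.

\begin{prop}\label{par}
Let $F\in\cF_m(\kappa)$ be such that $\mu$ has a density bounded away from $0$ and $\infty$ on $I$. Let $\cN$ be the $L^s$ norm, $1\leq s\leq\infty$. As $n\to\infty$, with constants depending on $F$,
\[
l_n^*(F,x)\asymp n^{-\frac{m-k}{2m+1}},\qquad l_n^*(F,\cN)\asymp\left(\frac{\log n}{n}\right)^{\frac{m-k}{2m+1}}.
\]
\end{prop}
\begin{proof}
We have $\lambda_J\asymp h^m$. By (\ref{ele}) and the choice $Q=1$ in (\ref{dfl}), $\Omega_J(x,\epsilon)\asymp(h^m+\epsilon)h^{-k}$. The first statement follows from Theorem \ref{int}.

Let $h_n=(\log n/n)^{1/(2m+1)}$. The cells of one length $h\asymp h_n$, with $u=\lceil\log(2/h)\rceil$, form a plan with $W_D\leq Ch_n^{m-k}$. Conversely, let $D$ be any plan and let $a>0$ be a small constant. If $W_D(x)\leq ah_n^{m-k}$, then $x\in J$ for a pair $(J,u)\in D$ with $h\leq h_n$ and $u\leq(\log n)/(4m+2)$. By (\ref{kraft}), there are at most $n^{1/(4m+2)}$ such pairs, so the total length of their cells tends to $0$. Hence, $\cN(W_D)\geq ah_n^{m-k}/2$ for large $n$. Apply Theorem \ref{ada}.
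\end{proof}

For $m=k+2$, the band has length of order $(\log n/n)^{2/(2k+5)}$, whereas that in \cite{aas}, under the known bound $\omega_2(\rho^{(k)};h)\leq Ah^2$, has order $n^{-1/(k+3)}$. The pointwise rate agrees with the minimax lower bound for estimation in \cite{bw}. The case $s=1$ shows that no band can match the optimal intervals at all points at once. Therefore, the dependence of $\hat B$ on $\cN$ cannot be removed.

\appendix
\section{Appendix}

Let $F\in\cF_m(\kappa)$. By (\ref{ker}), $|\theta_J(\rho)|\leq6b\kappa$. From (\ref{mom}), and from (\ref{t1}) with $h=h_0$, we get
\begin{equation}
\lambda_J\leq h^{m-1}\int\phi_J\,d\mu\leq C,\qquad\|\rho^{(k)}\|_{[0,1)}\leq C. \label{bdd}
\end{equation}
For $u\in\mathbb{N}$, let $\cP_u$ be the set of maximal cells $J$ for which $(J,u)$ is balanced. By (\ref{bdd}), $\cP_u$ is a finite partition of $[0,1)$, and it becomes coarser as $u$ grows. For $x\in J\in\cP_u$, set
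\[
\ell(x,u)=\Omega_J(x,\epsilon(J,u)).
\]
If $J\subseteq J'\in\cP_{u+1}$, then $\lambda_{J'}\leq\epsilon(J',u+1)\leq2\epsilon(J,u)$. Thus, Proposition \ref{loc}(b) and (\ref{ele}) give
\begin{equation}
\ell(x,u+1)\leq C\ell(x,u),\qquad\sqrt{\frac u{nh}}\leq C\ell(x,u). \label{gro}
\end{equation}

We first construct the perturbations. Write $a(g)=\int_Ig$.

\begin{lem}\label{bump}
Let $x\in J\in\cP_u$ with $h<h_0$, and let $\epsilon=\epsilon(J,u)$. Then, $\epsilon\leq C$ and $\epsilon\asymp\sqrt{u/(nh)}$. There are functions $\chi$ and $g$ vanishing outside $[c-22h,c+22h]$ such that $\chi$ has Lipschitz constant $C/h$ and
\begin{gather*}
0\leq\chi\leq C,\qquad\chi(x)\geq1,\qquad\lambda(\chi\mu;c,h)=\epsilon,\\
g^{(m)}\geq-\chi\mu,\qquad\|g\|\leq C\epsilon,\qquad\ell(x,u)\leq C|g^{(k)}(x)|.
\end{gather*}
In particular, $\int g^2\leq Cu/n$ and $|a(g)|\leq C\sqrt{uh/n}$.
\end{lem}
\begin{proof}
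By maximality, $\lambda_{J^+}>\epsilon(J^+,u)\geq\epsilon/2$. Together with (\ref{bdd}), this gives the statements on $\epsilon$. By (\ref{mon}), it also gives $\epsilon\leq C\lambda(\phi_{J^+}\mu;c,h)$. On the other hand, $\lambda(\phi_J\mu;c,h)\leq\epsilon$. By continuity of the least eigenvalue, there is $\vartheta\in[0,C]$ such that $\chi=\phi_J+\vartheta\phi_{J^+}$ satisfies $\lambda(\chi\mu;c,h)=\epsilon$. This equality implies that $\epsilon h^{1-m}V_{c,h}\preceq\chi\mu$, whence $\tau_{J,\epsilon}\preceq2\chi\mu$. Since $\chi$ vanishes outside $[x-7h,x+7h]$, Theorem \ref{cms}(b) with $\tau=\chi\mu$ and (\ref{mon}) provide $g$.
\end{proof}

Suppose that a function $g$ on $I$ satisfies
\begin{equation}
\|g\|\leq C_0,\qquad g^{(m)}\geq-C_0\mu. \label{per}
\end{equation}
For $\eta>0$, define
\begin{equation}
\xi_g=\eta\left(\frac g\rho1_I-a(g)\right),\qquad dF_g=(1+\xi_g)\,dF. \label{alt}
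\end{equation}
If $\eta$ is small enough in terms of $C_0$, $\kappa$, and $\delta$, then $|\xi_g|\leq1/2$ and $F_g\in\cF_m$, with density $\rho+\eta(g-a(g)\rho)$ on $I$. Moreover,
\begin{equation}
\int\xi_g\xi_f\,dF=\eta^2\left(\int_I\frac{gf}{\rho}-a(g)a(f)\right). \label{cov}
\end{equation}

In the next two lemmas, $B$ is an honest band, and
\[
\gamma=\frac{1-2\alpha}{4},\qquad w(x)=\frac{\E_F|B(x)|}{\gamma},
\]
so that $P_F(|B(x)|>w(x))\leq\gamma$. We say that a law $P'$ of the sample is {\it close} to $P_F$ if $\E_F(dP'/dP_F)^2\leq1+\gamma^2$. By Schwarz's inequality, this implies that $|P'(A)-P_F(A)|\leq\gamma$ for all events $A$.

\begin{lem}\label{one}
We have $\ell(x,1)\leq Cw(x)$ for all $x\in[0,1)$.
\end{lem}
\begin{proof}
Let $g$ satisfy (\ref{per}) and $\int_Ig^2\leq C_0/n$. By (\ref{cov}), $P_{F_g}$ is close to $P_F$ if $\eta$ is a small constant. With $P_F$-probability at least $1-2\alpha-2\gamma>0$, the interval $B(x)$ then has length at most $w(x)$ and contains the values corresponding to both $F$ and $F_g$. Hence,
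\begin{equation}
|g^{(k)}(x)-a(g)\rho^{(k)}(x)|\leq Cw(x). \label{two}
\end{equation}
Let $f_1$ and $f_2$ be the probability densities on $I$ proportional to $(t+\delta)_+^{m-1}$ and $(t-1-\delta/2)_+^{m-1}$. We have $f_1^{(k)}(x)\geq1/C$ and $f_2^{(k)}(x)=0$. Applying (\ref{two}) to $f_1/\sqrt n$ and $f_2/\sqrt n$ and subtracting, we get $n^{-1/2}\leq Cw(x)$. Since $|a(g)|\leq Cn^{-1/2}$, (\ref{bdd}) and (\ref{two}) now give
\[
|g^{(k)}(x)|\leq Cw(x),
\]
for every $g$ as above.

Let $x\in J\in\cP_1$. If $h<h_0$, take $g$ from Lemma \ref{bump}. If $h=h_0$, then $\lambda_J\leq\epsilon:=\epsilon(J,1)\leq Cn^{-1/2}$. Let $g_1$ be given by Theorem \ref{cms}(b) for $\tau_{J,\epsilon}$, and take $g=g_1+\epsilon h_0^{-m}(t+\delta)_+^m/m!$. Then, $g^{(m)}\geq-\mu$, $\|g\|\leq Cn^{-1/2}$, and $\ell(x,1)\leq C|g^{(k)}(x)|+Cn^{-1/2}$. The result follows in both cases.
\end{proof}

Given $M>0$, call a cell $J\in\cP_u$ {\it $u$-narrow} if $\ell(x,u)>Mw(x)$ for some $x\in J$. The following lemma is the source of (\ref{kraft}). Its second moment computation for a sparse mixture is standard (cf. Ingster and Suslina \cite{is}). Two further points need care: the perturbations may overlap, and the band is only known to be short at each point separately.

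\begin{lem}\label{count}
There are constants $M$ and $C_1$ such that, for every $u\in\mathbb{N}$, the number of $u$-narrow cells is at most $e^{C_1u}$.
\end{lem}
\begin{proof}
Let $C_2$ be a large constant, and put
\[
s=\lceil4e^{2u}\rceil,\qquad G=C_2s^4u^2,\qquad N=\lceil C_2s^2e^u\rceil.
\]
The constants $C$ and $\eta$ below do not depend on $C_2$, $M$, or $u$.

{\it Step 1: selection of cells.} Discard the narrow cells longer than $1/G$, of which there are at most $G$. We may assume that $1/G<h_0$. Repeatedly pick a longest remaining cell $J$, and delete it together with the remaining cells of length greater than $h/G$ whose center is within $44h$ of $c$. The cells of $\cP_u$ are disjoint, so at most $CG$ are deleted each time. Since $G+CGN\leq e^{C_1u}$ for a suitable $C_1$, it suffices to show that this cannot be done $N$ times.

Suppose that it can. We obtain narrow cells $J_1,\dots,J_N$ with centers $c_j$, numbered so that their lengths satisfy $h_1\leq\dots\leq h_N\leq1/G$. Setting $I_j=[c_j-22h_j,c_j+22h_j]$, we have
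\begin{equation}
i<j,\quad I_i\cap I_j\neq\emptyset\quad\Longrightarrow\quad h_i\leq h_j/G. \label{sep}
\end{equation}
Choose $x_j\in J_j$ with $\ell(x_j,u)>Mw(x_j)$, and let $\epsilon_j$, $\chi_j$, and $g_j$ be as in Lemma \ref{bump}.

{\it Step 2: the perturbations can be added.} Let $i<j$ and $I_i\cap I_j\neq\emptyset$. If $y$ is the minimum of $\chi_j$ on $I_i$, then $y\chi_i\leq C\chi_j$. By (\ref{mon}),
\[
y\epsilon_i=y\lambda(\chi_i\mu;c_i,h_i)\leq C\lambda(\chi_j\mu;c_j,h_j)=C\epsilon_j.
\]
Moreover, $\epsilon_j\leq\epsilon_i\sqrt{h_i/h_j}$ and $\epsilon_i\leq C$. Using the Lipschitz bound for $\chi_j$, we obtain
\begin{equation}
\chi_j+|g_j|\leq C\sqrt{h_i/h_j}\quad\text{on }I_i. \label{small}
\end{equation}
As $\chi_j(x_j)\geq1$, it follows for large $C_2$ that
\begin{equation}
x_j\notin I_i,\quad\text{for all }i<j. \label{out}
\end{equation}
At any point $t$, apply (\ref{small}) with the least $i$ such that $t\in I_i$. By (\ref{sep}), the bounds form a geometric series, and so $\sum_j(\chi_j+|g_j|)\leq C$.

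Consequently, the functions $\sum_{j\in S}g_j$, $S\subseteq\{1,\dots,N\}$, satisfy (\ref{per}) with a common $C_0$. Let $\xi_S=\sum_{j\in S}\xi_j$ and $F_S\in\cF_m$ be given by (\ref{alt}). Let $\rho_S$ be the density of $F_S$ on $I$, and $P_S$ the law of the sample. For $i<j$, the product $g_ig_j$ is either zero or satisfies $\int|g_ig_j|\leq C\epsilon_i\epsilon_jh_i\leq Cu/(n\sqrt G)$. Also, $|a(g_j)|\leq C\sqrt{u/(nG)}$. By (\ref{cov}), we can fix $\eta$ so that
\begin{equation}
\int\xi_j^2\,dF\leq\frac un,\qquad\left|\int\xi_i\xi_j\,dF\right|\leq\frac u{n\sqrt G},\quad i\neq j. \label{orth}
\end{equation}

{\it Step 3: $s$ perturbations at random places go unnoticed.} Fix $j$. Let $S$ and $S'$ be independent uniform subsets of $\{1,\dots,N\}\setminus\{j\}$ of size $s$, and denote averages by Av. We have
\[
\mathrm{Av}\,e^{u|S\cap S'|}=\mathrm{Av}\sum_{U\subseteq S\cap S'}(e^u-1)^{|U|}\leq\left(1+\frac{se^u}{N-1}\right)^s.
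\]
By (\ref{orth}), the mixture $P'=\mathrm{Av}\,P_S$ satisfies
\[
\E_F\left(\frac{dP'}{dP_F}\right)^2=\mathrm{Av}\left(1+\int\xi_S\xi_{S'}\,dF\right)^n\leq\exp\left(\frac{s^2u}{\sqrt G}+\frac{s^2e^u}{N-1}\right).
\]
Thus, $P'$ is close to $P_F$ for large $C_2$. Consider the events
\[
A(S,j)=\left\{\rho_S^{(k)}(x_l)\in B(x_l)\text{ for all }l,\quad|B(x_j)|\leq w(x_j)\right\}.
\]
By honesty and closeness, $\mathrm{Av}\,P_S(A(S,j))\geq1-\alpha-2\gamma=1/2$.

{\it Step 4: one more perturbation.} Since $1+\xi_{S\cup\{j\}}\geq1/2$, we have
\[
\int\left(\frac{dP_S}{dP_{S\cup\{j\}}}\right)^2dP_{S\cup\{j\}}=\left(1+\int\frac{\xi_j^2}{1+\xi_{S\cup\{j\}}}\,dF\right)^n\leq e^{2u}.
\]
Hence, $P_S(A)^2\leq e^{2u}P_{S\cup\{j\}}(A)$ for all $A$. By Step 3 and Jensen's inequality,
\[
\mathrm{Av}\,P_{S\cup\{j\}}(A(S,j))\geq\frac{e^{-2u}}4\geq\frac1s.
\]
Now average over $j$ as well. The set $T=S\cup\{j\}$ is uniform among the sets of size $s+1$, and $j$ is uniform in $T$. Therefore, for some $T$,
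\begin{equation}
\sum_{j\in T}P_T\left(A(T\setminus\{j\},j)\right)\geq\frac{s+1}{s}>1. \label{con}
\end{equation}

We finish by showing that the events in (\ref{con}) are disjoint. Suppose that those with indices $i<j$ both occur. Then, $B(x_j)$ has length at most $w(x_j)$ and contains the $k$th derivatives at $x_j$ of $\rho_{T\setminus\{i\}}$ and $\rho_{T\setminus\{j\}}$. By (\ref{out}), $g_i$ vanishes near $x_j$. From Lemma \ref{bump} and (\ref{bdd}), we get
\[
w(x_j)\geq\eta\left|g_j^{(k)}(x_j)-(a(g_j)-a(g_i))\rho^{(k)}(x_j)\right|\geq\frac{\ell(x_j,u)}{C}-C\sqrt{\frac u{nG}}.
\]
By (\ref{gro}), $\sqrt{uG/n}\leq C\ell(x_j,u)$. For large $C_2$, the last term is thus absorbed, and $\ell(x_j,u)\leq2Cw(x_j)$. With $M=2C$, this contradicts the choice of $x_j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{conv}]
For each cell $J$ which is $u$-narrow for some $u$, let $u_J$ be the least such $u$. There are finitely many such cells, because each contains a cell of $\cP_1$. Let $C_3\geq C_1+2$ be an integer, and let $D$ consist of the pairs $(J,C_3u_J)$. These pairs are balanced. By Lemma \ref{count},
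\[
\sum_Je^{-C_3u_J}\leq\sum_{u\geq1}e^{(C_1-C_3)u}\leq\frac12,
\]
so that $D$ is a plan.

Suppose that $w(x)<\infty$. By the second inequality in (\ref{gro}), there is a least $u$ with $\ell(x,u)>Mw(x)$. We have $\ell(x,u)\leq Cw(x)$, by Lemma \ref{one} if $u=1$, and by the first inequality in (\ref{gro}) otherwise. The cell $J\in\cP_u$ containing $x$ is $u$-narrow, whence $u_J\leq u$. By (\ref{ele}), $W_D(x)\leq C_3\ell(x,u)\leq Cw(x)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ada}]
Conditionally on the first part of the sample, $\hat D$ is a fixed plan, so $\hat B$ is honest by Theorem \ref{up}. Let $B$ be any honest band and let $D^*$ be the plan given by Theorem \ref{conv}. By Fubini's theorem,
\begin{equation}
\cN(W_{D^*})\leq C\cN(\E_F|B|)\leq C\,\E_F\,\cN(|B|). \label{fub}
\end{equation}
This and (\ref{len}) show that $l_n^*(F,\cN)\asymp\inf_D\cN(W_D)$. It remains to prove that
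\begin{equation}
\E_F\,\cN(|\hat B|)\leq C\cN(W_{D^*}). \label{goal}
\end{equation}

Both parts of the sample have size at least $n/3$, so Theorem \ref{up} holds for each of them with the same $\epsilon(J,u)$ and other constants. Let $Z$ be the variable in that theorem for $D^*$ and the first part. Removing negative eigenvalues is the projection onto the positive semidefinite matrices for the Frobenius norm, and $H_J$ is such a matrix. Thus, (\ref{zz}) gives, in operator norm,
\[
\|\hat H_J-H_J\|\leq C_4Z\epsilon(J,u),\quad(J,u)\in\overline{D^*}.
\]
Put $L=\lceil(1+C_4Z)^2\rceil$. Fix $(J^*,u)\in D^*$ and set $\epsilon_*=\epsilon(J^*,Lu)$, so that
\[
(1+C_4Z)\epsilon(J^*,u)\leq\epsilon_*\leq L\epsilon(J^*,u).
\]
Since $(J^*,u)$ is balanced and the noise level does not increase along successors,
\begin{equation}
\hat\lambda_{J^*}\leq\epsilon_*,\qquad\|\hat H_J-H_J\|\leq\epsilon_*,\quad J\supseteq J^*. \label{pil}
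\end{equation}
Let $x\in J^*\subseteq J$. If $\epsilon\geq\epsilon_*$, each of the matrices $H_J+\epsilon\,\mathrm{Id}$ and $\hat H_J+\epsilon\,\mathrm{Id}$ is at most twice the other. Hence,
\begin{equation}
\tfrac12\Omega_J(x,\epsilon)\leq\hat\Omega_J(x,\epsilon)\leq2\Omega_J(x,\epsilon),\quad\epsilon\geq\epsilon_*. \label{big}
\end{equation}
If instead $\hat\lambda_J\leq\epsilon\leq\epsilon_*$, then $\lambda_J\leq2\epsilon_*$. In this case, (\ref{big}), Proposition \ref{loc}(b), and (\ref{ele}) give
\begin{equation}
\Omega_J(x,\epsilon)+\hat\Omega_J(x,\epsilon)\leq3\Omega_J(x,2\epsilon_*)\leq CL\,\Omega_{J^*}(x,\epsilon(J^*,u)). \label{low}
\end{equation}

We first show that the selected plan looks good. By (\ref{pil}), $(J^*,Lu)$ satisfies (\ref{adm}). Replace $(J^*,u)$ by the last pair satisfying (\ref{adm}) in the chain formed by $(J^*,Lu)$ and its successors. Doing this for each pair of $D^*$, we obtain an admissible plan $D'$. By (\ref{low}), $\hat W_{D'}\leq CL\,W_{D^*}$. Therefore,
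\begin{equation}
\cN(\hat W_{\hat D})\leq CL\,\cN(W_{D^*}). \label{looks}
\end{equation}

Next, we show that every admissible plan $D$ satisfies
\begin{equation}
W_{\overline D}(x)\leq2\hat W_D(x)+CL\,W_{D^*}(x),\quad0\leq x<1. \label{is}
\end{equation}
We may assume that the right-hand side is finite. Let $(J,v)\in D$ and $(J^*,u)\in D^*$ attain the two minima. As both cells contain $x$, they are nested. If $J\supseteq J^*$, then (\ref{is}) follows from (\ref{big}) when $\epsilon(J,v)\geq\epsilon_*$, and from (\ref{adm}) and (\ref{low}) otherwise. If $J\subsetneq J^*$, then $\overline D$ contains a successor $(J^*,v')$ of $(J,v)$. Admissibility and (\ref{pil}) give $\epsilon(J^*,v')<\hat\lambda_{J^*}\leq\epsilon_*$. Thus, $W_{\overline D}(x)\leq\Omega_{J^*}(x,\epsilon_*)\leq L\,W_{D^*}(x)$. This proves (\ref{is}).

Finally, apply (\ref{len}) to the second part of the sample, conditionally on the first. By (\ref{looks}) and (\ref{is}), the conditional expectation of $\cN(|\hat B|)$ is at most $CL\,\cN(W_{D^*})$. Since $\E_FL\leq C$, we obtain (\ref{goal}), which together with (\ref{fub}) completes the proof.
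\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{int}]
The cell $J$ belongs to $\cP_1$, and $\{(J,1)\}$ is a plan. Theorem \ref{up} and Lemma \ref{one} give $l_n^*(F,x)\asymp\ell(x,1)$. We have $\epsilon(J,1)\asymp(nh)^{-1/2}$, by Lemma \ref{bump} if $h<h_0$, and trivially if $h=h_0$. The statements follow from (\ref{ele}) and (\ref{k0}).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{tri}]
Let $J$ be as in Theorem \ref{int}. By (\ref{ele}), $(nh)^{-1/2}\leq Cl_n^*(F,x)$. In case (iii), $\lambda_{J'}>0$ for every cell $J'$ containing $x$. Hence, $h\to0$, and the statement follows.

In cases (i) and (ii), fix a cell $J'\ni x$ so short that $\phi_{J'}\mu$ is concentrated at $x$, and use the plan $\{(J',1)\}$. In case (i), the choice $Q=1$ in (\ref{dfl}) gives $l_n^*(F,x)\leq Cn^{-1/2}$. In case (ii), this choice and (\ref{knot}) give
\begin{equation}
l_n^*(F,x)\leq C\sup_{0<r\leq1}r^p\min\left(1,\frac1{r^2\sqrt n}\right). \label{last}
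\end{equation}
The supremum has order $n^{-1/2}$, $n^{-1/4}$, or $1$, according as $p\geq2$, $p=1$, or $p=0$. For the converse, note that $\lambda_{J'}=0$, so $J\supseteq J'$ and $h$ stays bounded away from $0$. For $Q\in\Pi_{q-1}$ and $r\leq h$, we then have
\[
L_{1,r}(Q^2;x)\leq C\left(Q(x)^2+r^2\int Q^2\,dV_{c,h}\right).
\]
Since $\mu$ has an atom at $x$, this implies that $r^p\min(1,\epsilon/r^2)\leq Cr^{-k}\lambda(\tau_{J,\epsilon};x,r)$. By Theorem \ref{int}, the order in (\ref{last}) is exact.
\end{proof}

\end{document}
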